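# THE COST OF COUNTING OUTPUTS: SHORT PROOFS OF JOINT LIMITS ON PROMPT AND MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A frozen language model can generate different outputs only from different retained states. Anonymous (2026) turns this observation into a joint bound on robustly accessible outputs, then estimates its memory term from dynamics, geometry, and rank. We reprove these results at full strength. For the joint bound, we merge the two robustness conditions and apply one disjointness argument, which also gives the exact optimum over readouts. This falls short of a substantive simplification of that theorem: the original proof is four sentences long, and ours keeps both of its geometric observations. The simplifications we do obtain concern the memory term. One comparison of two trajectories replaces the covering constructions for the stable-memory envelope and preserves every constant. A coordinatewise inequality gives the ellipsoid bound. For Gated Linear Attention, a two-factor argument gives a smaller bound without a singular value decomposition or nets.

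## 1 INTRODUCTION

Once a prompt has been processed, it affects generation only through the state it leaves behind. If each output must survive small perturbations, different outputs need well-separated prompts and well-separated states. The joint accessibility bound of Anonymous (2026, Theorem 4.1) expresses this through packing numbers. It is the main theorem of that paper, which we call *the source*.

A numerical limit on outputs therefore takes two steps. The first passes from outputs to separated states, and the second counts those states. The first step is already very short, and we only reorganize it. The second occupies three appendices of the source and can be shortened.

Our organizing principle is to *compare two objects that actually occur*, whether witnesses, trajectories, or matrices. A packing number concerns pairwise distances, so there is no need to build approximating centers first.

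Our contributions are:

- We prove the joint bound by one disjointness argument. We also show that this argument identifies the best possible readout, and that the midpoint property used in both proofs is necessary.
- We give a simpler proof of the stable-memory envelope with its explicit constants.
- We give an elementary proof of the ellipsoid bound, and a simpler proof of the Gated Linear Attention (GLA) bound with a smaller exponent and constant.

Results in Sections 4 and 5 carry the same numbers as their counterparts in the source. No proof relies on a result of the source.

## 2 RELATED WORK

**Accessibility and packing.** Meyer et al. (2025) use packing numbers to limit prompt tuning, and Meyer et al. (2026) apply them to robustly accessible outputs. The source adds the retained state. Its proof is the only earlier proof of the joint statement that we know. The two meeting points in our proof, a midpoint of prompts and one of the two states, come from it.

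**Confusable inputs.** Counting messages through disjoint sets of possible observations is Shannon's (1956) formulation of zero-error coding. Conflict graphs play the same role in robust classification (Dai et al., 2023). Section 4.1 and Appendix A.1 apply this idea to the causal cut.

**Stability and state geometry.** Bounding a packing by a partition into sets of small diameter is classical (Kolmogorov & Tikhomirov, 1959), as are volume comparison (Vershynin, 2018) and fading memory (Boyd & Chua, 1985). The enclosing ellipsoids of Section 4.3 are standard in control (Schweppe, 1968; see also Halder, 2018). The source's low-rank count covers three factors, as in Candès & Plan (2010, Lemma 3.1). We use a two-factor estimate of the kind found in Riegler et al. (2015). We claim none of these techniques as new.

## 3 CAUSAL-CUT STATES AND ROBUST OUTPUTS

**Setting.** Let $\mathcal P_m\subseteq\mathcal U_m\subseteq\mathbb R^{dm}$ be the admissible prompts and the prompts on which the model is defined, with Euclidean distance. A map $E$ sends $\mathcal U_m$ into a metric space $(\mathcal D_M,d_{\mathcal M})$ of complete states. A deterministic readout $G$ sends each state to an output. Write $\mathcal M_m=E(\mathcal P_m)$ for the reachable states. The targets are the outputs in $\mathcal V_0^n$, where $|\mathcal V_0|=K\ge2$ and $n\ge1$.

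**Robust accessibility.** Fix $\varepsilon,\rho>0$. All balls are closed. A *witness* for a target $y$ is a prompt $p\in\mathcal P_m$ such that $\overline B(p,\varepsilon/2)\subseteq\mathcal U_m$ and $G$ is identically $y$ on

$$\Gamma(p)=E\big(\overline B(p,\varepsilon/2)\big)\ \cup\ \{M\in\mathcal D_M:d_{\mathcal M}(M,E(p))\le\rho\}.\tag{1}$$

The two parts of this union are exactly the source's conditions (2) and (3). Let $\mathcal A^{\varepsilon,\rho}_{m,n}$ be the set of targets that have a witness.

**Packing and volume.** Let $\mathsf{Pack}_{>\delta}(X)$ be the supremum of the sizes of finite subsets of $X$ whose pairwise distances exceed $\delta$. Suppose $X$ lies in a $D$-dimensional normed space with unit ball $B$. The translates of $(\delta/2)B$ by the points of such a subset are disjoint. Hence, for measurable $T$,

$$X+\tfrac\delta2B\subseteq T\quad\Longrightarrow\quad\mathsf{Pack}_{>\delta}(X)\le\frac{\operatorname{vol}T}{\operatorname{vol}(\frac\delta2B)}.\tag{2}$$

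Taking $T=(R+\delta/2)B$ gives

$$\mathsf{Pack}_{>\delta}(RB)\le(1+2R/\delta)^D.\tag{3}$$

## 4 JOINT CONSTRAINTS BY PAIRWISE COMPARISON

### 4.1 One disjointness argument for the joint bound

**Theorem 4.1** (Joint accessibility bound). *In the setting above,*

$$|\mathcal A^{\varepsilon,\rho}_{m,n}|\le\min\{\mathsf{Pack}_{>\varepsilon}(\mathcal P_m),\ \mathsf{Pack}_{>\rho}(\mathcal M_m),\ K^n\}.\tag{4}$$

*Proof.* Take one witness for each of the at most $K^n$ accessible targets. For any two of them, $p$ and $q$, the sets $\Gamma(p)$ and $\Gamma(q)$ are disjoint, because $G$ takes different values on them. Both would contain $E(\frac{p+q}2)$ if $\|p-q\|\le\varepsilon$, and both would contain $E(q)$ if $d_{\mathcal M}(E(p),E(q))\le\rho$. So the witnesses and their states form the two required packings. □

Any other valid bound on the same set, such as a model-side bound, can be added to the minimum.

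**What the reorganization gives.** The readout is used once, and only to obtain disjointness. That step loses nothing: over all readouts, the largest number of accessible targets is the largest number of disjoint sets $\Gamma(p)$, capped at $K^n$ (Appendix A.1).

### 4.2 Two trajectories and the memory ceiling

Suppose the state is formed by $m$ updates $M_t=F_t(M_{t-1},w_t)$ from a fixed $M_0$, with writes in a metric space $\mathcal W$. The updates preserve a Euclidean domain $\mathcal D\subseteq\mathbb R^{d_M}$ containing $M_0$ and $0$. On this domain they satisfy

$$\|F_t(M,w)-F_t(M',w')\|\le\gamma\|M-M'\|+L\,d_{\mathcal W}(w,w'),\qquad\|F_t(0,w)\|\le\mu,\tag{5}$$

where $0\le\gamma<1$ and $L>0$. Let $\mathsf N_\eta$ be the least number of radius-$\eta$ balls in $\mathcal W$ that cover it, assumed finite for every $\eta>0$. Put

$$R=\max\Big\{\|M_0\|,\frac\mu{1-\gamma}\Big\},\qquad\delta=\frac{\rho(1-\gamma)}{2L},$$

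and fix an integer $H\ge1$ with $\gamma^HR\le\rho/4$.

**Theorem 4.2** (Stable-memory envelope). *For every $m\ge0$,*

$$\mathsf{Pack}_{>\rho}(\mathcal M_m)\le\min\big\{\mathsf N_\delta^{\,m},\ \mathsf N_{\delta/2}^{\,H},\ (1+2R/\rho)^{d_M}\big\}.\tag{6}$$

Taking base-two logarithms gives the envelope $\min\{ma_\rho,U_\rho\}$, with exactly the constants of the source's Appendix B.1.

*Proof.* By (5) and induction, $\|M_t\|\le\gamma R+\mu\le R$. Thus (3) gives the third term.

Partition $\mathcal W$ into at most $\mathsf N_\eta$ cells of diameter at most $2\eta$. Label each trajectory by the cells of its last $h\le m$ writes. For two trajectories with the same label, iterating (5) gives

$$\|M_m-M'_m\|\le\gamma^h\|M_{m-h}-M'_{m-h}\|+\frac{2L\eta}{1-\gamma}.\tag{7}$$

The first summand is zero if $h=m$, and at most $2R\gamma^H\le\rho/2$ if $h=H$. The right side is therefore at most $\rho$ for both $(h,\eta)=(m,\delta)$ and $(h,\eta)=(\min\{m,H\},\delta/2)$. In either case, endpoints more than $\rho$ apart come from different labels, and there are at most $\mathsf N_\eta^h$ labels. □

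**What is removed.** The source builds artificial trajectories by rounding writes and resetting the state to zero. It checks that they stay in the invariant domain, estimates the two errors, and converts the resulting covers into packing bounds. Inequality (7) replaces these steps.

**Existence of the constants.** The source's Theorem 4.2 itself asserts only that finite $a_\rho$ and $U_\rho$ exist. The first paragraph of our proof already suffices for this. Take $a_\rho=U_\rho=d_M\log_2(1+2R/\rho)$, and note that $\mathcal M_0$ is a single point. This form needs neither finite covers of $\mathcal W$ nor continuity in the write.

### 4.3 State geometry, one coordinate at a time

**Proposition 4.3** (Geometry-sensitive memory bound). *Suppose the state metric is Euclidean and $\mathcal M_m$ lies in an ellipsoid whose nonzero squared semiaxes are $\lambda_1,\dots,\lambda_r$. Then*

$$\log_2\mathsf{Pack}_{>\rho}(\mathcal M_m)\le\inf_{\beta>0}\frac12\sum_{i=1}^r\log_2\Big(1+\beta^{-1}+(1+\beta)\frac{4\lambda_i}{\rho^2}\Big).\tag{8}$$

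*Proof.* If $r=0$, the ellipsoid is a point. Otherwise work in its affine span, in centered principal coordinates, and put $t=\rho/2$. A point within $t$ of the ellipsoid has coordinates $x_i=\sqrt{\lambda_i}\,u_i+tv_i$ with $\|u\|_2,\|v\|_2\le1$. Cauchy–Schwarz gives

$$x_i^2\le b_i^2\,\frac{u_i^2+\beta v_i^2}{1+\beta},\qquad b_i^2=(1+\beta)\lambda_i+(1+\beta^{-1})t^2.$$

Hence $\sum_ix_i^2/b_i^2\le1$, and (2) bounds the packing number by $\prod_i(b_i/t)$. □

This is the source's enclosing ellipsoid, verified without support functions.

## 5 GATED LINEAR ATTENTION: A TWO-FACTOR BOUND

A GLA block (Yang et al., 2024) has state $S_t=D_tS_{t-1}+k_tv_t^\top\in\mathbb R^{d_k\times d_v}$, with $S_0=0$. Assume $\|D_t\|_{\rm op}\le\gamma$, $\|k_t\|_2\le\kappa$, and $\|v_t\|_2\le\nu$, where now $\gamma\ge0$ is arbitrary. Let $\mathcal S_m$ be the states reachable after $m$ writes, with Frobenius distance, and put

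$$r_m=\min\{m,d_k,d_v\},\qquad R_m=\kappa\nu\sum_{j=0}^{m-1}\gamma^j.$$

**Proposition 5.1** (GLA rank and retention). *Each state in $\mathcal S_m$ has rank at most $r_m$ and norm at most $R_m$, and*

$$\log_2\mathsf{Pack}_{>\rho}(\mathcal S_m)\le\min\Big\{d_kd_v\log_2\Big(1+\frac{2R_m}\rho\Big),\ r_m(d_k+d_v)\log_2\Big(1+\frac{4R_m}\rho\Big)\Big\}.\tag{9}$$

*If $\gamma<1$, $H\ge1$, and $\tau_H=\kappa\nu\gamma^H/(1-\gamma)<\rho/2$, then*

$$\log_2\mathsf{Pack}_{>\rho}\Big(\bigcup_{m\ge0}\mathcal S_m\Big)\le r_H(d_k+d_v)\log_2\Big(1+\frac{4R_H}{\rho-2\tau_H}\Big).\tag{10}$$

The source has $d_k+d_v+1$ in place of $d_k+d_v$, and $12$ in place of $4$.

*Proof.* Consider the matrices $S$ of rank at most $r\le\min\{d_k,d_v\}$ and norm at most $R$, with $r,R>0$. For each, choose $U$ with $r$ orthonormal columns whose span contains the range of $S$, and set $C=U^\top S/R$. Then $S=RUC$. The pair $(U,C)$ lies in the unit ball of the norm $\max\{\|U\|_{\rm op},\|C\|_F\}$, on a space of dimension $r(d_k+d_v)$. Since $UC-U'C'=(U-U')C+U'(C-C')$,

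$$\|S-S'\|_F\le2R\,\|(U,C)-(U',C')\|.$$

By (3), a family of these matrices with pairwise distances above $\delta>0$ has size at most

$$(1+4R/\delta)^{r(d_k+d_v)}.\tag{11}$$

This also holds when $r=0$ or $R=0$, since only the zero matrix remains.

Now $S_m=\sum_{t=1}^m(D_m\cdots D_{t+1}k_t)v_t^\top$, and term $t$ has rank at most one and norm at most $\kappa\nu\gamma^{m-t}$. This proves the rank and norm claims, so (3) and (11) give (9).

For (10), choose one trajectory for each state and keep the last $\min\{m,H\}$ terms of its sum. The result has rank at most $r_H$ and norm at most $R_H$, and lies within $\tau_H$ of the state. Distances above $\rho$ therefore remain above $\rho-2\tau_H$, and (11) applies. □

As in the source, this result concerns one block. A bound for a whole model must include every prompt-dependent component of its state.

## 6 DISCUSSION AND CONCLUSION

**The joint bound.** Our proof of Theorem 4.1 has about the same length and difficulty as the original. Its benefit is that it isolates the quantity that is exact over readouts. Appendix A.2 explains why the midpoint property must enter, but it does not prove that no simpler argument exists.

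**The memory term.** The full route from stable dynamics to an explicit limit on outputs is simpler. It now consists of the disjointness argument, the volume estimate (3), and the comparison (7). It uses no additional hypothesis and loses no constant.

## A SHARPNESS AND SCOPE OF THE JOINT ARGUMENT

### A.1 The exact optimum over readouts

Fix everything except $G$. Consider the prompts $p\in\mathcal P_m$ with $\overline B(p,\varepsilon/2)\subseteq\mathcal U_m$. Let $\alpha$ be the supremum of the sizes of finite families of such prompts whose sets $\Gamma(p)$ are pairwise disjoint.

**Proposition A.1.** *Over all maps $G:\mathcal D_M\to\mathcal V_0^n$, the maximum of $|\mathcal A^{\varepsilon,\rho}_{m,n}|$ is $\min\{\alpha,K^n\}$.*

*Proof.* The first two sentences of the proof of Theorem 4.1 give the upper bound. Conversely, take $\min\{\alpha,K^n\}$ prompts with disjoint sets $\Gamma(p)$. Let $G$ equal a different target on each set, and extend it arbitrarily. Each chosen prompt is then a witness. □

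The maximizing readout need not be realizable by a given architecture.

The optimum can be far below (4). Take $N\le K^n$ prompts pairwise more than $\varepsilon$ apart, and let $\mathcal U_m$ be the union of their radius-$\varepsilon/2$ balls. Let $E$ map the $i$th ball to $\rho e_i\in\mathcal D_M=\mathbb R^N$. Both packing numbers equal $N$. However, every $\Gamma(p)$ contains $0$, so $\alpha=1$.

### A.2 The midpoint property is necessary

**Proposition A.2.** *Replace the Euclidean prompt space by any metric space $\mathcal U$, with $E$ defined on all of $\mathcal U$. The prompt term of (4) is valid for every choice of admissible prompts, state space, $E$, and $G$ if and only if any two points at distance at most $\varepsilon$ have intersecting radius-$\varepsilon/2$ balls.*

*Proof.* If such balls always intersect, use a common point in place of the midpoint in Theorem 4.1. Otherwise, take $p,q$ at distance at most $\varepsilon$ whose balls are disjoint. Set $\mathcal P_m=\{p,q\}$ and $\mathcal D_M=\{0,2\rho\}\subset\mathbb R$. Let $E$ be $0$ on the ball around $p$ and $2\rho$ elsewhere, and let $G$ send the two states to different targets. Both targets are accessible, while $\mathsf{Pack}_{>\varepsilon}(\mathcal P_m)=1$. □
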